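\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}

\begin{document}

\title{Freshness in Serial Poisson Caching Systems:\\ A Proof by Deleting Outdated Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a source that reaches a user through $m$ caches in series. A file changes at the source with rate $\lambda$, and each node copies the file from its predecessor with its own rate $c_r$. Changes and requests form independent Poisson processes, and copying is instantaneous. Bastopcu and Ulukus showed that the long term fraction of time in which a node holds the current version is the product of $\frac{c_r}{c_r+\lambda}$ over the hops leading to that node. We give a short proof of this formula. We delete from the time axis the periods in which the first cache is outdated, and observe that what remains is the same system with one hop fewer, the first cache acting as the source. Thus, only a single hop has to be computed. The only limit theorem used is the strong law of large numbers, and the almost sure existence of the time averages is part of the conclusion. Finally, we recover from a standard identity the \emph{threshold policy} that is optimal for one node when the rates of all other nodes are fixed.
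\end{abstract}

\section{Introduction}
Content that changes over time, such as maps, prices and web pages, often reaches its users through several layers of caches. Every layer is a place where a copy can fall behind the original. This loss of timeliness has been studied for web crawlers \cite{Cho03,Azar18}, cascaded peer-to-peer replicas \cite{Li14}, line networks \cite{Yates20}, cache networks \cite{BU21,KBU21} and gossip networks \cite{Yates21,BBU21,MM24}. One measure of it is \emph{binary freshness}, which records whether a node holds the version currently at the source.

In this work, we revisit the cache updating model of Bastopcu and Ulukus \cite{BU21}, in which all changes and requests are independent and Poisson, and transmissions take no time. File $i$ changes with rate $\lambda_i$, cache $r$ requests it with rate $c_{ri}$, and the user requests it with rate $u_i$. The main result of \cite{BU21}, given there as (11), (17) and (19), is that the average freshness at cache $r$ and at a user behind $m$ caches are
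\begin{align}\label{main}
F_c(r,i)=\prod_{\ell=1}^{r}\frac{c_{\ell i}}{c_{\ell i}+\lambda_i},
\qquad
F_u(i)=\frac{u_i}{u_i+\lambda_i}\prod_{\ell=1}^{m}\frac{c_{\ell i}}{c_{\ell i}+\lambda_i}.
\end{align}
The rate allocation results of \cite{BU21} all rest on (\ref{main}).

The earlier derivations closest to ours are in \cite{BU21,KBU21,BBU21}. Reference \cite{BU21} assumes ergodicity, writes an outdated period of a node as a geometric sum involving the outdated periods of its predecessor, and solves the resulting recursion for the mean cycle lengths. Reference \cite{KBU21} uses the cycles of the source instead, and treats two hops through a convolution density and nested expectations. Reference \cite{BBU21} has the shortest derivation that we know. It gives a recursion over sets of nodes in an arbitrary network, from which the product follows at once. That recursion is obtained by the stochastic hybrid systems method of \cite{Yates21}, and it concerns the limit of the expected freshness, so an ergodic theorem is still needed to reach the time average in (\ref{main}). One can also start from the distribution of the age, found for lines in \cite{Yates20} and for gossip networks in \cite{MM24}, evaluate its Laplace transform at $\lambda_i$, and again apply an ergodic theorem.

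Unlike these derivations, ours computes no mean, density, transform or balance equation for any node beyond the first cache. It is remarked in \cite{BU21}, after the calculation, that each factor in (\ref{main}) is the freshness that a node would have if it were attached to the source. We prove (\ref{main}) by exhibiting the reason for this: \emph{a cache that is watched only while it is fresh is itself a source, with the same rate of change}. Watching a process only while it lies in a given set of states is a classical device for Markov chains, see, e.g., \cite[Sec.~1.4]{Norris97}, and the one-hop formula is in \cite{Cho03}. Our contribution is the use of this device to reduce (\ref{main}) to one hop, which, to our knowledge, has not appeared before.

We first treat one hop in Section~\ref{sec:one}, and then prove (\ref{main}) in Section~\ref{sec:many}. For completeness, in Section~\ref{sec:opt} we derive the threshold policies of \cite{BU21} for the single-cache, multi-cache and multi-user systems together.

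\section{System Model and Freshness Function}\label{sec:model}
For given rates the files do not interact, so we fix one file and omit $i$ until Section~\ref{sec:opt}. We call the source node $0$, the caches nodes $1,\dots,m$, and the user node $m+1$, with $c_{m+1}=u$. The file changes at the points of a Poisson process $N_0$ with rate $\lambda>0$. Node $r\geq1$ copies the file from node $r-1$ at the points of a Poisson process $N_r$ with rate $c_r\geq0$. These processes are independent, so almost surely no two events coincide.

Let $f_r(t)=1$ if node $r$ holds the current version at time $t$, in which case the node is \emph{fresh}, and let $f_r(t)=0$ if it is \emph{outdated}. Thus, $f_0(t)=1$ for all $t$, and the other nodes follow two rules:
\begin{itemize}
\item[(a)] at a point of $N_0$, every $f_r$ with $r\geq1$ is set to $0$;
\item[(b)] at a point of $N_r$, $r\geq 1$, the value of $f_r$ is set to that of $f_{r-1}$.
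\end{itemize}
We let all nodes $r\geq1$ be outdated at time $0$. This loses no generality, since by (a) the initial state has no effect after the first change. We refer to nodes $0,\dots,r$ as an \emph{$r$-hop line with rates $(\lambda;c_1,\dots,c_r)$}.

The fresh time accumulated by node $r$ and its long term average freshness are
\begin{align}\label{def}
S_r(t)=\int_0^t f_r(s)\,ds,\qquad F_r=\lim_{t\to\infty}\frac{S_r(t)}{t}.
\end{align}
We do not assume that this limit exists. In the next section, we find it for $r=1$.

\section{Average Freshness Analysis for One Hop}\label{sec:one}
The following known formula \cite{Cho03} is the only calculation that we need.

\begin{lemma}\label{lem:one}
If $c_1>0$, the lengths $T_1,T_2,\dots$ of the fresh periods of node $1$ are independent exponentials with rate $\lambda$, and $F_1=\frac{c_1}{c_1+\lambda}$ almost surely.
\end{lemma}

\begin{Proof}
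Node $1$ is outdated until the next point of $N_1$, then fresh until the next point of $N_0$, and so on. By memorylessness, the lengths $W_1,T_1,W_2,T_2,\dots$ of these periods are independent exponentials, with rates alternating between $c_1$ and $\lambda$. If exactly $j\geq1$ fresh periods have ended by time $t$, then
\begin{align}
\frac{\sum_{k\leq j}T_k}{\sum_{k\leq j+1}(W_k+T_k)}
\leq\frac{S_1(t)}{t}\leq
\frac{\sum_{k\leq j+1}T_k}{\sum_{k\leq j}(W_k+T_k)}.
\end{align}
As $t\to\infty$ we have $j\to\infty$, and by the strong law of large numbers both bounds tend to $\frac{1/\lambda}{1/c_1+1/\lambda}=\frac{c_1}{c_1+\lambda}$.
\end{Proof}

In the next section, we reduce every longer line to this case.

\section{Average Freshness Analysis for Multiple Hops}\label{sec:many}
We delete the outdated periods of node $1$ from the time axis and place its fresh periods end to end. An instant $t$ that is kept moves to position $S_1(t)$ on the new axis. The following lemma says that this operation removes the first hop.

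\begin{lemma}\label{lem:delete}
Let $r\geq2$ and $c_1>0$. On the new axis, nodes $1,\dots,r$ form an $(r-1)$-hop line with rates $(\lambda;c_2,\dots,c_r)$ whose source is node $1$. If $\tilde S(s)$ is the fresh time of node $r$ in the interval $[0,s]$ of the new axis, then $S_r(t)=\tilde S(S_1(t))$ for all $t$.
\end{lemma}

\begin{Proof}
A deleted period begins at time $0$ or at a change of the file, so nodes $1,\dots,r$ are all outdated at its beginning. By (b), they stay outdated as long as node $1$ does. Hence, no fresh time of node $r$ is deleted, which gives $S_r(t)=\tilde S(S_1(t))$. Also, every kept period begins with nodes $2,\dots,r$ outdated. Thus, on the new axis, node $1$ is always fresh, and nodes $2,\dots,r$ start outdated, follow (a) at the junctions between kept periods, and follow (b) at their kept requests.

The junctions are at $T_1,T_1+T_2,\dots$, so by Lemma~\ref{lem:one} they form a Poisson process with rate $\lambda$. For the requests, condition on $(N_0,N_1)$. This fixes the kept periods and leaves the law of $(N_2,\dots,N_r)$ unchanged. Disjoint intervals of the new axis come from disjoint sets of the same lengths on the old axis. Therefore, the kept requests form independent Poisson processes with rates $c_2,\dots,c_r$. As this conditional law does not depend on $(N_0,N_1)$, they are independent of the junctions as well.
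\end{Proof}

The product formula now follows.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, with $\lambda>0$ and $c_1,\dots,c_{m+1}\geq0$, the limits in (\ref{def}) exist almost surely and
\begin{align}\label{product}
F_r=\prod_{\ell=1}^{r}\frac{c_\ell}{c_\ell+\lambda},\qquad r=1,\dots,m+1.
\end{align}
\end{theorem}

\begin{Proof}
We use induction on $r$, for all rates at once. If $c_1=0$, no node other than the source is ever fresh, and both sides are zero. Let $c_1>0$. Lemma~\ref{lem:one} settles $r=1$ and shows that $S_1(t)\to\infty$. For $r\geq2$, Lemma~\ref{lem:delete} and the induction hypothesis give, almost surely,
\begin{align}\label{chain}
\frac{S_r(t)}{t}=\frac{S_1(t)}{t}\cdot\frac{\tilde S(S_1(t))}{S_1(t)}
\;\longrightarrow\;
\frac{c_1}{c_1+\lambda}\cdot\prod_{\ell=2}^{r}\frac{c_\ell}{c_\ell+\lambda},
\end{align}
which is (\ref{product}).
\end{Proof}

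We note that $\tilde S$ and $S_1$ are dependent. This does not matter in (\ref{chain}), because both limits hold on almost every sample path.

Taking $r\leq m$ and $r=m+1$ in (\ref{product}) gives the two formulas in (\ref{main}). Theorem~\ref{thm:main} also covers the system of \cite{BU21} in which $d$ users share one cache. A request alters only the copy of the node that makes it, so the source, the cache and user $k$ form a two-hop line. If user $k$ has rate $u_k$ and the cache has rate $c$, the freshness of this user is $\frac{u_k}{u_k+\lambda}\frac{c}{c+\lambda}$.

In the next section, we turn to the choice of the rates.

\section{Freshness Maximization for a Single Node}\label{sec:opt}
There are now $n$ files, with rates of change $\lambda_i>0$. Each cache and each user has a positive budget for the sum of its request rates. The objective is the freshness summed over all files and users. As in \cite{BU21}, we optimize the rates $x_1,\dots,x_n$ of one node, whose budget is $B$, while the other nodes keep theirs. By Theorem~\ref{thm:main}, up to an additive constant, the problem is
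\begin{align}\label{problem}
\max_{\{x_i\}}\quad & G(x)=\sum_{i=1}^{n}w_i\frac{x_i}{x_i+\lambda_i}\nonumber\\
\mbox{s.t.}\quad & \sum_{i=1}^{n}x_i\leq B,\qquad x_i\geq0,\quad i=1,\dots,n.
\end{align}
For node $r$ of the serial system, $w_i=\prod_{\ell\neq r}\frac{c_{\ell i}}{c_{\ell i}+\lambda_i}$, where $\ell$ ranges over $1,\dots,m+1$. In the multi-user system, $w_i=\sum_{k=1}^d\frac{u_{ki}}{u_{ki}+\lambda_i}$ for the cache, and $w_i=\frac{c_i}{c_i+\lambda_i}$ for each user. If all $w_i$ are zero, every feasible $x$ is optimal.

Problem (\ref{problem}) is the randomized crawling problem solved in \cite{Azar18}. Reference \cite{BU21} treats it through the KKT conditions of each system. Below, we verify the solution by the usual tangent line argument for concave functions, for which we claim no novelty.

\begin{theorem}\label{thm:threshold}
Let $B>0$, $\lambda_i>0$ and $w_i\geq0$, with some $w_i$ positive. The unique solution of (\ref{problem}) is
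\begin{align}\label{solution}
x_i^*=\left(\sqrt{\frac{w_i\lambda_i}{\beta}}-\lambda_i\right)^+,
\end{align}
where $(y)^+=\max(y,0)$ and $\beta>0$ is the unique number for which $\sum_i x_i^*=B$. In particular, $x_i^*>0$ if and only if $w_i/\lambda_i>\beta$.
\end{theorem}

\begin{Proof}
As $\beta$ grows, $\sum_i x_i^*$ decreases continuously and strictly from $\infty$ until it reaches $0$, so $\beta$ exists and is unique. Let $g_i=w_i\lambda_i/(x_i^*+\lambda_i)^2$. Then $g_i=\beta$ if $x_i^*>0$, and $g_i\leq\beta$ if $x_i^*=0$. In both cases, $g_i(x_i-x_i^*)\leq\beta(x_i-x_i^*)$ for $x_i\geq0$. Hence, for every feasible $x$,
\begin{align}
G(x)-G(x^*)=\sum_{i=1}^n g_i(x_i-x_i^*)-\sum_{i=1}^n g_i\frac{(x_i-x_i^*)^2}{x_i+\lambda_i}
\leq-\sum_{i=1}^n g_i\frac{(x_i-x_i^*)^2}{x_i+\lambda_i}\leq 0,
\end{align}
where the equality holds term by term. If $G(x)=G(x^*)$, then $x_i=x_i^*$ whenever $w_i>0$. These rates use the entire budget, so $x=x^*$.
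\end{Proof}

The three structural lemmas of \cite{BU21} can be read off from (\ref{solution}). At a joint optimum over all nodes, the objective is positive, so every node has a positive weight for some file, and its rates are given by (\ref{solution}). First, in the serial system, if one node gives rate zero to file $i$, then $w_i=0$ for the other nodes, and they do so as well. Second, every budget is used in full. Third, for fixed rates of the other nodes, a node that requests file $i$ under (\ref{solution}) also requests every file $j$ with $w_j/\lambda_j\geq w_i/\lambda_i$. Applying (\ref{solution}) to the nodes in turn is the alternating maximization method of \cite{BU21}. Neither \cite{BU21} nor this paper claims that it reaches a joint optimum.

\section{Numerical Examples}
In example 1, we follow the deletion on one sample path with a single cache. The file changes at times $3,4,9$, the cache makes requests at times $1,6$, and the user makes requests at times $2,5,8$. The cache is fresh on $[1,3)$ and $[6,9)$. The change at time $4$ and the request at time $5$ are deleted. On the new axis, the junctions are at $2,5$ and the requests of the user are at $1,4$, so the user is fresh on $[1,2)$ and $[4,5)$. At $t=9$, the identity in (\ref{chain}) reads $\frac29=\frac59\cdot\frac25$.

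In example 2, we take a single cache with budget $B=4$ and three files with $(\lambda_1,\lambda_2,\lambda_3)=(1,4,16)$. We fix the user rates at $u_i=\lambda_i$, so that $w_i=\frac12$. Then, $\beta=\frac1{18}$, the optimal cache rates are $(2,2,0)$, and the total freshness at the user is $\frac13+\frac16=\frac12$. The third file is not requested since $w_3/\lambda_3=\frac1{32}<\beta$.

\section{Conclusion and Future Directions}
We proved the product formula of \cite{BU21} for serial caches with independent Poisson changes and requests and instantaneous copying. Deleting the outdated time of the first cache turns that cache into a source, and the formula follows from its one-hop case by induction. We then recovered the threshold policy of a node for fixed rates of the other nodes.

The deletion preserves the request processes because they are Poisson, and it loses no fresh time because every version passes through the first cache. It would be interesting to see whether it yields useful bounds when one of these properties fails, as with periodic requests or with the parallel caches of \cite{KBU21}.

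\end{document}
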